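# Learning Random Deep ResNets from a Scalar Label: Fully Polynomial Time via Decomposing and Sorting Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a neural network with two hidden layers is hard in the worst case, even on Gaussian inputs. For random networks, the known approximation scheme needs constant depth, and the degree of its running time grows with the accuracy. We give a **fully polynomial algorithm** for random tanh residual networks of width $d$ and **depth up to $d^{c}$**, with the standard residual scaling and a pooled tanh output layer. The learner sees Gaussian inputs, each with one noisy real label. In time $\mathrm{poly}(d,1/\varepsilon)$ it estimates every weight matrix in operator norm and returns a predictor with error $\varepsilon$, for any $\varepsilon\ge\exp(-d^c)$. The proof shows that the third Hermite moment of the network is close to that of a two-layer network containing the neurons of all layers. Second derivatives of the output then act as additional labels, from which we recover the neurons and sort them by depth. Finally, stability under complex perturbations of the weights turns the approximate weights into an accurate predictor by linear regression.

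**Key words.** Residual networks, computational learning theory, tensor decomposition

## 1. Introduction

Deep networks are routinely fitted to data, yet most polynomial-time guarantees for learning a network from random examples stop at one hidden layer. With two hidden layers the problem is hard under cryptographic assumptions, even for Gaussian inputs [4] and even after a small random perturbation of the weights [9]. Daniely, Srebro and Vardi therefore asked whether *random* networks can be learned efficiently [9], and later gave a polynomial-time approximation scheme [10]. Their scheme applies at constant depth. For networks of size polynomial in $d$ it takes time $d^{\mathrm{poly}(1/\varepsilon)}$, or $d^{\mathrm{polylog}(1/\varepsilon)}$ for some smooth activations. This leaves open whether the time can be polynomial in $1/\varepsilon$, and whether the depth can grow.

In this work we answer both questions for residual networks (ResNets) on Gaussian inputs. The target is
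$$
x_0=x,\qquad x_k=x_{k-1}+\frac{\alpha}{\sqrt L}\,U_k\,\sigma(W_kx_{k-1}),\qquad f(x)=\frac1{\sqrt m}\mathbf 1^\top\sigma(W_{L+1}x_L),
\tag{1.1}
$$
with Gaussian weights and $\sigma=\tanh$. We call layers $1,\dots,L$ the *body* and layer $L+1$ the *head*. Each residual block is a small perturbation of the identity, but together the blocks make a nonlinear change of order one.

We do not learn one layer after another, since errors could then multiply $L$ times. We recover the body as one unordered collection of neurons, and we determine their order afterwards.

### 1.1. Contribution

- We learn (1.1) to error $\varepsilon$ in time $\mathrm{poly}(d,1/\varepsilon)$ for $\log^2d\le L\le d^c$ (Theorem 2.1). We know of no earlier **fully polynomial guarantee for dense random networks of growing depth** from i.i.d. examples with scalar labels.
- We show that one label gives access to the whole last hidden layer. Suitable second derivatives of $f$ isolate the individual head neurons, and their moments can be estimated from examples (Theorem 3.2).
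- We recover the weights of **every neuron in every layer**, using an explicit statistic that determines the depth of a neuron (Section 4).
- We show that weight error $d^{-1/9}$ suffices to reach prediction error $\varepsilon$ by one convex program of polynomial size (Section 5).

### 1.2. Related Work

**Learning from random examples.** Moment methods learn one hidden layer under non-degeneracy conditions [18, 29]. Positive combinations of ReLUs were recently learned in fully polynomial time without such conditions [12, 28]. For deep ReLU networks, the algorithm of [5] is exponential in the number of neurons. Other positive results at larger depth assume a hierarchical structure in the target or in a set of auxiliary labels [2, 6, 25].

The closest work is [10]. It treats fully connected random networks and any fixed input distribution on the sphere, so our theorem does not contain it. Its method is regression on low-degree polynomials, which cannot be fully polynomial for our model (Remark 2.6). Statistical query lower bounds are known for certain random networks of superlogarithmic depth without skip connections [1, 11].

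**Identification from queries.** With chosen inputs one can extract three-layer ReLU networks [8]. Fiedler, Fornasier, Klock and Rauchensteiner [14] introduced *entangled weights* and the Hessian formula that is the case $n=2$ of (2.3). They recover entangled weights from finite differences and assign them to layers by a heuristic. The work [13] extracts the components of a transformer first and their order afterwards, using chosen inputs and the full output stream. Our learner has neither kind of access.

**ResNets as shallow networks.** Veit, Wilber and Belongie [27] described a ResNet as an ensemble of shallow networks. Lu, Ma, Lu, Lu and Ying [20] compared a ResNet with a two-layer network by controlling the adjoint equation with Gronwall's inequality. Section 2.2 applies this technique to derivatives in the input. The scaling $L^{-1/2}$ is the critical one for independent weights [22].

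**Other tools.** Lemma 3.1 combines known devices for overcomplete tensors: sums of Kronecker squares of slices [15, 17], lifting to a higher order [16], and top eigenvectors of random contractions [21]. Hermite expansion in the weights is the dual activation calculus of [7]. Higher-order Taylor models of a network in its parameters were studied in [3].

### 1.3. Notations and Preliminaries

**Notations.** Constants $c,C$ depend only on $\alpha$ unless stated otherwise. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The norm $\|\cdot\|_p$ is the $L^p$ norm over $x\sim\gamma=N(0,I_d)$, with the weights fixed. The matrix with columns $a_l$ is $[a_l]$. It satisfies
$$
\|[a_l\otimes b_l]\|\le\|[a_l]\|\max_l|b_l|.\tag{1.2}
$$

**Tensor norms.** Contractions are written $T[v]$, $T[u,v]$. The *mode norm* $\|T\|_{\rm m}$ is the maximum of $|T[v]|$ over unit vectors $v$ and over the contracted mode.

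For a family of symmetric matrices $T=(T_s)$, put $\|T\|_\otimes=\|\sum_sT_s\otimes T_s\|^{1/2}$. For a tensor we use its slices in the last two modes. Haagerup's inequality [24, Ch. 7] states that
$$
\Big\|\sum_sA_s\otimes B_s\Big\|\le\|A\|_\otimes\|B\|_\otimes ,\tag{1.3}
$$
so $\|\cdot\|_\otimes$ is a norm. Factoring the same sum as a block row times a block column gives
$$
\Big(\sum_sA_s\otimes B_s\Big)^2\preceq\Big\|\sum_sB_s^2\Big\|\,\Big(\sum_sA_s^2\Big)\otimes I .\tag{1.4}
$$
In particular $\|T\|_\otimes^2\le\|\sum_sT_s^2\|\le\|T\|_{\rm m}^2$.

**Hermite moments.** Let $H_n(x)$ be the $n$-th Hermite tensor. For a scalar or vector function $R$, put $\mathsf H_nR=\mathbb E_x[R\otimes H_n(x)]=\mathbb E_x\nabla^nR$. Then $|\mathsf H_nR|\le\sqrt{n!}\,\|R\|_2$.

For vector-valued $R$ define $\mathcal N(R)=\|\mathsf H_1R\|+\|\mathsf H_3R\|_{\rm m}$. Contracting an input mode of $\mathsf H_3R$ with $v$ gives $\mathsf H_2\partial_vR$. Hence
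$$
\mathcal N(R)\le C\|R\|_2,\qquad \mathcal N(R)\le C\sup_{|a|=1}\|a\cdot R\|_2+C\sup_{|v|=1}\|\partial_vR\|_2 .\tag{1.5}
$$
If $R$ is odd, the Poincaré inequality then gives $\mathcal N(R)^2\le C\,\mathbb E_x\|\nabla R\|^2$.

**Stochastic domination.** Put $\Lambda=L+\log(d/\varepsilon)$. We write $Y\prec\eta$ if for every $A$ there are $C_A,c_A>0$ such that
$$
\mathbb P(|Y|>\Lambda^{C_A}\eta)\le\exp(-\Lambda^A)\quad\text{whenever }\Lambda\le d^{c_A}\text{ and }d\ge C_A .
$$
Events with such failure probabilities are called *overwhelming*. Bounds are uniform in indices, so they survive unions over polynomially many cases. We write $O(\eta)$ for a term whose norm is $\prec\eta$. The norm is the operator norm for matrices and the mode norm for higher tensors, unless stated otherwise.

Every variable that we integrate in Sections 2 and 3 is bounded by a fixed polynomial in $d$, the norms of the Gaussian inputs and weight matrices, and $\prod_k(1+\|U_k\|\|W_k\|)$. Its $L^p$ norm over all the randomness is therefore at most $e^{C\Lambda}$ for $p\le d$. For such variables and $\eta\ge d^{-C}$, the relation $Y\prec\eta$ is equivalent to $L^p$ bounds $\Lambda^{C_A}\eta$ at $p=\Lambda^A$. Thus **$\prec$ is preserved when part of the randomness is integrated out**.

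**Standard inequalities.** We use the following facts, also conditionally.

- **(P)** For a function of a standard Gaussian vector, $\|Y-\mathbb EY\|_{L^p}\le C\sqrt p\,\|\nabla Y\|_{L^p}$ [23].
- **(H)** A vector-valued Gaussian polynomial of bounded degree satisfies $|Y|\prec(\mathbb E|Y|^2)^{1/2}$ [19]. For $w\sim N(0,I/d)$, a cubic form $T[w,w,w]$ has second moment at most $Cd^{-3}$ times the sum of the squared norms of $T$ and its partial traces.
- **(M)** Consider independent matrices, of polynomial size and number, with $\|Y_i\|\prec\eta$. Then $\|\sum Y_iY_i^\top\|\prec\|\sum\mathbb EY_iY_i^\top\|+\eta^2$. For fixed symmetric $R_i$ and independent signs or standard Gaussians $\zeta_i$, we have $\|\sum\zeta_iR_i\|\prec\|\sum R_i^2\|^{1/2}$ [26]. A sum of $n$ independent centered scalars, each $\prec\eta$, is $\prec\sqrt n\,\eta$.
- **(B)** Bessel's inequality gives $|\mathbb E[(Y-\mathbb EY)\otimes Z]|^2\le\|\mathrm{Cov}\,Y\|\,\mathbb E|Z|^2$.
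- **(G)** Suppose all consecutive subproducts of $A_L\cdots A_1$ are $O(1)$. If each factor changes by $O(d^{-\eta})$ for a fixed $\eta>0$, then each subproduct changes by $O(d^{-\eta})$. Indeed, the terms with $r$ changed factors contribute at most $\Lambda^C(\Lambda^Cd^{-\eta})^r$.

## 2. The Random ResNet Model

### 2.1. Model and Main Result

**Assumption 1.**

1. (Weights) In (1.1), $W_k,U_k\in\mathbb R^{d\times d}$ for $k\le L$, and $W_{L+1}\in\mathbb R^{m\times d}$ with $m=2d$. All entries are independent $N(0,1/d)$.
2. (Data) The examples $(x,y)$ are i.i.d., with $x\sim\gamma$, $\mathbb E[y|x]=f(x)$ and $\mathrm{Var}(y|x)\le1$.

The output has size of order one. Since $\sigma$ is odd, replacing $\mathbf 1$ by any sign vector gives the same model.

Put $h=\alpha/\sqrt L$, $F=\sqrt m\,f$ and $z_k=W_kx_{k-1}$. A neuron $l=(k,i)$ has a row $w_l$ of $W_k$ and a preactivation $z_l$. If $k\le L$, it also has a column $u_l$ of $U_k$. The *symmetries* of the model permute neurons within a layer and replace $(w_l,u_l)$ by $(-w_l,-u_l)$ in the body.

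**Theorem 2.1 (Main result).** *For every $\alpha>0$ there are $c,C>0$ and a randomized algorithm with the following property. Let $d\ge C$, $\log^2d\le L\le d^c$ and $\exp(-d^c)\le\varepsilon\le1/2$. Under Assumption 1, given $d,L,\varepsilon$, the algorithm uses $(d/\varepsilon)^C$ examples and time. With probability at least $1-1/d$ over the weights, the examples and its own randomness, it outputs:*

1. *estimates of all $W_k$ and $U_k$ with operator norm error at most $d^{-1/9}$, up to a symmetry;*
2. *a function $\hat f$, computable in time $(d/\varepsilon)^C$, with $\|\hat f-f\|_2\le\varepsilon$.*

Time counts arithmetic operations and evaluations of $\tanh$. Eigenvectors, convex programs and one-dimensional integrals are needed only to inverse polynomial accuracy. Part 1 is proved in Section 4 and part 2 in Section 5.

The algorithm uses the following deterministic numbers. With $\xi\sim N(0,1)$, write $\langle\psi\rangle_k=\mathbb E\psi(\sqrt{q_{k-1}}\,\xi)$ and set
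$$
q_0=1,\quad q_k=q_{k-1}+h^2\langle\sigma^2\rangle_k,\quad \mu_k=\langle\sigma'\rangle_k,\quad\kappa_k=\langle\sigma'''\rangle_k,\quad\beta_k=h\mu_k,\quad s_k^2=\prod_{j\le k}(1+\beta_j^2).
$$
The numbers $q_k,s_k,\mu_k,-\kappa_k$ lie between positive constants. For $\kappa_k$ this follows from $q\,\mathbb E\sigma'''(z)=\mathbb E[z\sigma''(z)]<0$ when $z\sim N(0,q)$.

Let $D_k=\mathrm{diag}\,\sigma'(z_k)$ and $B_k=I+\beta_kU_kW_k$. Define
$$
J_{k,j}=\frac{\partial x_k}{\partial x_j}=(I+hU_kD_kW_k)\cdots(I+hU_{j+1}D_{j+1}W_{j+1}),\qquad M_{k,j}=B_k\cdots B_{j+1},
$$
with $J_k=J_{k,0}$ and $M_k=M_{k,0}$. Our entangled weights are
$$
\tilde W_k=W_kM_{k-1},\qquad\tilde U_k=M_k^{-1}U_k,\tag{2.1}
$$
with rows $\tilde w_l$ and columns $\tilde u_l$. Put $\varphi_k(z)=\sigma(z)-\mu_kz$. Then $x_k=B_kx_{k-1}+hU_k\varphi_k(z_k)$, which gives the exact expansion
$$
x_k=M_kx+h\sum_{j\le k}M_{k,j}U_j\,\varphi_j(z_j).\tag{2.2}
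$$

**Lemma 2.2 (Forward bounds).** *Let $x,x'\sim\gamma$ be independent inputs.*

(a) *With overwhelming probability, $\|W_k\|,\|U_k\|\le3$ and $\|J_{k,j}\|,\|M_{k,j}^{\pm1}\|\le C$.*

(b) *We have $|x_k|^2/d-q_k\prec d^{-1/2}$ and $x_k\cdot x_k'\prec\sqrt d$. For every column $u$ of $U_j$ with $j\le k$, we have $x_k\cdot J_{k,j}u\prec1$.*

(c) *If $l$ is in layer $k$, then $|\tilde w_l|=s_{k-1}+O(d^{-1/2})$. For $l\ne l'$, we have $\tilde w_l\cdot\tilde w_{l'}\prec d^{-1/2}$.*

*Proof.* (a) The bound on the weight matrices is standard. Condition on $x$, on $U_1,\dots,U_j$, and on all $W_k$, with $\|W_k\|\le3$. Fix a unit vector $v$ and put $\xi_k=J_{k,j}v$. Given the past, $\xi_k=\xi_{k-1}+r|\xi_{k-1}|\zeta$, where $\zeta\sim N(0,I/d)$ and $0\le r\le3h$. Using $1+t\le e^t$,
$$
\mathbb E\big[(|\xi_k|/|\xi_{k-1}|)^{2d}\mid\text{past}\big]\le\mathbb E\exp(2rd\,\zeta_1+r^2d|\zeta|^2)\le e^{Ch^2d}.
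$$
Since $h^2L=\alpha^2$, we get $\mathbb E|\xi_k|^{2d}\le e^{Cd}$. Markov's inequality and a $1/2$-net of size $5^d$ give $\|J_{k,j}\|\le C$ with probability $1-e^{-d}$. The same proof applies to $M_{k,j}$.

When $\|U_k\|\le3$, a unit vector satisfies $|B_k^{-\top}v|^2\le1+Ch^2-2\beta_kv^\top U_kW_kv$. The last term is Gaussian with variance at most $Ch^2/d$. So the proof also applies to $M_{k,j}^{-\top}=B_k^{-\top}\cdots B_{j+1}^{-\top}$, with the indicator of $\|U_k\|\le3$ inserted at each step.

(b) By (a), $|x_k|\prec\sqrt d$. Concentration in $U_k$ and then in the rows of $W_k$ gives
$$
\frac{|x_k|^2}d=\frac{|x_{k-1}|^2}d+h^2\,\mathbb E_\xi\,\sigma^2\Big(\frac{|x_{k-1}|}{\sqrt d}\xi\Big)+O(d^{-1/2}).
$$
The map $q\mapsto\mathbb E\sigma^2(\sqrt q\xi)$ is Lipschitz, so the discrete Gronwall inequality proves the first claim.

For the other two, let $b_k=x'_k$ and $R=\sqrt d$, or let $b_k=J_{k,j}u$ and $R=1$. In both cases $|b_k|\prec R$ and $b_k=b_{k-1}+hU_k\chi$. Here $\chi_i$ is $\sigma(w_i\cdot b_{k-1})$ or $\sigma'(w_i\cdot x_{k-1})\,w_i\cdot b_{k-1}$, so $\chi_i\prec R/\sqrt d$. The same two concentration steps give
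$$
x_k\cdot b_k=x_{k-1}\cdot b_{k-1}+h^2d\,\mathbb E_{w_1}[\sigma(w_1\cdot x_{k-1})\chi_1]+O(R).
$$
By the Gaussian covariance identity, the expectation has absolute value at most $C|x_{k-1}\cdot b_{k-1}|/d$. Initially $x\cdot x'\prec\sqrt d$. Also $x_j\cdot u\prec1$, because $x_j$ is a bounded multiple of $u$ plus a vector independent of $u$. Gronwall's inequality finishes the proof.

(c) In $\tilde w_l=B_1^\top\cdots B_{k-1}^\top w_l$, each factor is independent of the vector it acts on. It therefore multiplies the squared norm by $1+\beta_j^2+O(d^{-1/2})$. If $l'\neq l$ is in a layer at most $k$, then $w_l$ is independent of $M_{k-1}\tilde w_{l'}$. This proves the last claim. ∎

Since $\tanh$ is not linear, $q_k\ge(1+\beta_k^2)q_{k-1}+ch^2$, and so $q_L\ge s_L^2+c$. As $|x_L|^2\approx q_Ld$ and $|M_Lx|^2\approx s_L^2d$, the nonlinear sum in (2.2) has norm comparable to that of $x_L$.

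### 2.2. Input Derivatives via the Adjoint Equation

The next lemma bounds the higher derivatives of the network by those of a two-layer network whose output weights are the adjoint variables.

**Lemma 2.3 (Derivative bounds).**

(a) *The suprema over unit vectors $u,v$ of $|\partial_vJ_k|$, $|\partial_u\partial_vJ_k|$ and $\|\nabla^3(u\cdot x_k)\|_{\rm m}$ are $\prec1$.*

(b) *Let $\Phi=\sum_ic_i\psi(z_{k+1,i})$, where $\psi',\psi'',\psi'''$ are bounded. Then $\|\nabla^2\Phi\|+\|\nabla^3\Phi\|_{\rm m}\prec1$. This holds simultaneously for all $|c|\le1$, and also for each fixed $c$ with $|c|_\infty\le1$.*

(c) *Let $\tau$ be $|x_k|^2/d$ or $\pi_k:=d^{-1}\sum_i\sigma'(z_{k,i})$. Then $\sup_{|v|=1}\|\partial_v\tau\|_4\prec1/d$.*

*Proof.* Put
$$
S_l^{(2)}=\sigma''(z_l)\nabla z_l^{\otimes2},\qquad S_l^{(3)}=\sigma'''(z_l)\nabla z_l^{\otimes3}+3\sigma''(z_l)\,\mathrm{Sym}(\nabla z_l\otimes\nabla^2z_l).
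$$
For $n=2,3$, differentiating (1.1) gives $\nabla^nx_k=J_{k,k-1}\nabla^nx_{k-1}+h\sum_iu_{k,i}\otimes S^{(n)}_{k,i}$. Hence
$$
\nabla^nx_k=\sum_{l=(j,i),\ j\le k}P_l\otimes S_l^{(n)},\qquad P_l=hJ_{k,j}u_l .\tag{2.3}
$$
By Lemma 2.2(a), $[P_l]$ and $Z=[\nabla z_l]$ are $O(1)$. Therefore
$$
\partial_vJ_k=[P_l]\,\mathrm{diag}\big(\sigma''(z_l)\,\partial_vz_l\big)\,Z^\top,\qquad\nabla^2(u\cdot x_k)=Z\,\mathrm{diag}\big(\sigma''(z_l)\,u\cdot P_l\big)\,Z^\top
$$
have Euclidean norm $\prec1$. Multiplying by the matrices $W_{k+1}$ and summing over layers, we get
$$
\sum_l|\nabla^2z_l\,v|^2\prec1,\qquad\Big|\sum_la_l\nabla^2z_l\Big|\prec|a|,\tag{2.4}
$$
simultaneously for all unit $v$ and all $a$.

The first bound gives $\sum_l|S^{(3)}_l[u,v]|^2\prec1$, hence $|\partial_u\partial_vJ_k|\prec1$. Next, for any coefficients $p$,
$$
\Big\|\sum_lp_lS_l^{(2)}\Big\|+\Big\|\sum_lp_lS_l^{(3)}\Big\|_{\rm m}\prec|p|_\infty .\tag{2.5}
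$$
The first term is at most $C\|Z\|^2|p|_\infty$. For the second, contract with $v$. Up to bounded factors in each summand, this produces
$$
\sum_l p_l\,\partial_vz_l\,\nabla z_l^{\otimes2},\qquad\sum_l p_l\,\partial_vz_l\,\nabla^2z_l,\qquad\sum_l p_l\nabla z_l\otimes\nabla^2z_lv .
$$
These are controlled by $\|Z\|\prec1$ and (2.4). Taking $p_l=u\cdot P_l$ completes (a).

For (b), the chain rule gives $\nabla^n\Phi=\sum_lp_lS_l^{(n)}$. In the top layer $p_l=c_i$, with $\psi$ in place of $\sigma$. In the lower layers,
$$
p_l=\sum_ic_i\,\psi'(w_i\cdot x_k)\,w_i\cdot P_l ,
$$
where $w_i$ runs over the rows of $W_{k+1}$. If $|c|\le1$, then $p_l\prec1$ by Cauchy–Schwarz. If $c$ is fixed with $|c|_\infty\le1$, the summands are independent given the lower layers, and each is $\prec d^{-1/2}$. Their means are $c_i\,d^{-1}(x_k\cdot P_l)\,\mathbb E_w\psi''(w\cdot x_k)\prec1/d$, by Lemma 2.2(b). Again $p_l\prec1$, and (2.5) applies.

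For (c), note that $\nabla^2|x_k|^2=2J_k^\top J_k+2\sum_l(x_k\cdot P_l)S_l^{(2)}=O(1)$. Together with (b), this gives $\|\nabla^2\tau\|\prec1/d$ in both cases. Since $\tau$ is even, $\partial_v\tau$ has mean zero. Now apply (P). ∎

### 2.3. The Third Moment Is That of a Two-Layer Network

We now show that, in its first three Hermite moments, a neuron acts as a function of $\tilde w_l\cdot x$ alone.

**Lemma 2.4 (One layer).** *Let $\psi\in\{\sigma,\sigma''\}$, $k\le L+1$ and $\varphi(z)=\psi(z)-\langle\psi'\rangle_kz$. Then*
$$
\mathsf H_1\varphi(z_k)=O(d^{-1/4}),\qquad\mathsf H_3\varphi(z_k)=\langle\psi'''\rangle_k\sum_ie_i\otimes\tilde w_{k,i}^{\otimes3}+O(d^{-1/4}).
$$

*Proof.* Condition on the earlier layers. Write $X=x_{k-1}$, $J=J_{k-1}$, $M=M_{k-1}$ and $\kappa=\langle\psi'''\rangle_k$. For a row $w\sim N(0,I/d)$, put
$$
r(w)=\mathsf H_1\varphi(w\cdot X),\qquad\mathcal E(w)=\mathsf H_3\varphi(w\cdot X)-\kappa(M^\top w)^{\otimes3}.\tag{2.6}
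$$

*Step 1: expansion in $w$.* Let $q=|X|^2/d$ and $\omega_n=q^{n/2}\mathrm{He}_n(w\cdot X/\sqrt q)$. Then
$$
\varphi(w\cdot X)=\sum_{n\text{ odd}}\frac{c_n(q)}{n!}\,\omega_n,\qquad c_n(q)=\mathbb E\varphi^{(n)}(\sqrt q\,\xi).
$$
For two inputs, $\mathbb E_w\,\omega_n(x)\omega_{n'}(x')=\delta_{nn'}\,n!\,(X\cdot X'/d)^n$. By Lemma 2.2(b), each of $c_1(q)$, $c_3(q)-\kappa$ and $X\cdot X'/d$ is $\prec d^{-1/2}$.

The *kernel* of a function $Y(w,x)$ is $K(x,x')=\mathbb E_wY(w,x)Y(w,x')$. By Cauchy–Schwarz, the terms of degree at least $n$ contribute $O(d^{-n/2})$ to it. So the kernel of $\varphi(w\cdot X)$ is $\prec d^{-3/2}$, and the kernel of
$$
Y_0=\varphi(w\cdot X)-c_1\omega_1-\tfrac\kappa6\omega_3
$$
is $\prec d^{-5/2}$. For every orthogonal projection $\Pi$ of $L^2(\gamma)$,
$$
\mathbb E_w\|\Pi Y\|_2^2=\mathrm{tr}(\Pi K)\le\sqrt{\mathrm{rank}\,\Pi}\;\|K\|_{L^2(\gamma\otimes\gamma)} .\tag{2.7}
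$$

*Step 2: the first moment.* Taking rank one in (2.7) gives $\|\mathbb E_wrr^\top\|\prec d^{-3/2}$, and so $\mathbb E_w|r|^2\prec d^{-1/2}$. The function $X$ is odd, and $\|\mathrm{Cov}\,X\|\prec1$ by (P). Hence $w\mapsto\varphi(w\cdot X)\in L^2(\gamma)$ is $O(1)$-Lipschitz, and (P) in the variable $w$ gives $|r(w)|\prec d^{-1/4}$. Now (M) proves the first claim.

Applying this claim to every layer in (2.2) yields
$$
\bar J:=\mathbb E_xJ=M+O(d^{-1/4}).\tag{2.8}
$$

*Step 3: the input modes.* We claim that
$$
\sup_{|v|=1}\mathbb E_w|\mathcal E(w)[v]|^2\prec d^{-3/2}.\tag{2.9}
$$
The entries of $H_3(x)[v]$ span a space of dimension at most $d^2$. By (2.7), the contribution of $Y_0$ is $\prec d\cdot d^{-5/2}$. The contribution of $c_1\omega_1$ is at most $2d^{-1}\|\partial_v(c_1(q)X)\|_2^2\prec d^{-2}$, by Lemma 2.3(c).

It remains to treat $\omega_3$. Let $\bar\omega_3=(w\cdot Mx)^3-3d^{-1}|Mx|^2(w\cdot Mx)$, the same expression with $Mx$ in place of $X$. Then
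$$
\mathsf H_3\bar\omega_3=6(M^\top w)^{\otimes3}-18d^{-1}\mathrm{Sym}(M^\top M\otimes M^\top w).
$$
The first term cancels in (2.6), and the second contributes $O(d^{-2})$ to (2.9). The Hermite isometry in $w$ gives
$$
\mathbb E_w\big|\mathsf H_3(\omega_3-\bar\omega_3)[v]\big|^2=6d^{-3}\,\big|\mathsf H_2\partial_v\big(X^{\otimes3}-(Mx)^{\otimes3}\big)\big|^2 .\tag{2.10}
$$

Put $\xi=Jv$. The tensor $\partial_vX^{\otimes3}$ is a sum of three permutations of $X\otimes X\otimes\xi$. One integration by parts gives
$$
\mathsf H_2(X\otimes X\otimes\xi)_{abc,ef}=\mathbb E_x\big[X_bx_f\,J_{ae}\xi_c+X_ax_f\,J_{be}\xi_c+X_ax_f\,X_b\,\partial_e\xi_c\big].
$$
The covariances of $X$, $J$ and $X\otimes x$ have operator norm $\prec1$ by (P). For $J$ this uses Lemma 2.3(a). For $X\otimes x$ it uses $\nabla(X^\top Qx)=J^\top Qx+Q^\top X$. Moreover $\mathbb E_x[X\otimes x]=\bar J$.

Apply (B) to replace the factor $X\otimes x$ in each term by $\bar J$. The Euclidean error is $\prec\sqrt d$, because $|J\otimes\xi|$ and $|X\otimes\nabla\xi|$ are $\prec\sqrt d$. By (B) again,
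$$
|\mathbb E_x[J\otimes\xi]-\bar J\otimes\bar Jv|\prec1,\qquad|\mathbb E_x[X\otimes\nabla\xi]|\prec1 .
$$
Thus the tensor equals $(\bar J_{ae}\bar J_{bf}+\bar J_{af}\bar J_{be})(\bar Jv)_c$ up to Euclidean error $\prec\sqrt d$. For $Mx$ the same formula is exact, with $M$ in place of $\bar J$. By (2.8), the two tensors are at Euclidean distance $\prec d^{3/4}$. Hence (2.10) is $\prec d^{-3/2}$, which proves (2.9).

*Step 4: summing over rows.* Summing (2.9) over a basis and applying (P) as in Step 2 gives $|\mathcal E(w)|\prec d^{-1/4}$. Also $\sup_{|Q|=1}\mathbb E_w\langle\mathcal E(w),Q\rangle^2\prec d^{-3/2}$. Here we use (2.7) for the first term of $\mathcal E$ and (H) for the second.

Apply (M) to the $\mathcal E(w_i)$ twice. Viewed as vectors, they give the bound on the output mode of $\sum_ie_i\otimes\mathcal E(w_i)$. Viewed as $d\times d^2$ matrices, they give the bound on the input modes, by (2.9). ∎

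**Theorem 2.5 (Shallow form of the moments).** *Write $k$ for the layer of $l$, and put $\mathcal T^0=\sum_{l\in\mathrm{body}}\kappa_k\,\tilde u_l\otimes\tilde w_l^{\otimes3}$.*

(a) *We have $\mathsf H_1x_L=M_L+O(d^{-1/4})$ and $\mathsf H_3x_L=hM_L\mathcal T^0+O(d^{-1/4})$.*

(b) *Put $c_l=1$ in the head and $c_l=h\mu_{L+1}\mathbf 1^\top W_{L+1}M_{L,k}u_l$ in the body. Then $\|\mathsf H_3F\|_{\rm m}\prec1$ and*
$$
\Big\|\mathsf H_3F-\sum_lc_l\kappa_k\,\tilde w_l^{\otimes3}\Big\|_\otimes\prec d^{-1/8}.
$$

*Proof.* Part (a) follows from (2.2) and Lemma 2.4. The mode bound in (b) follows from Lemma 2.3(b).

By (2.2), $F$ is a linear function plus $\sum_lc_l\varphi_k(z_l)$. By the triangle inequality it suffices to bound the error from one layer $k$. The coefficients of that layer are $\prec1$, and they are independent of $W_k$ and of the earlier layers. Condition on them. With $\mathcal E$ from (2.6), the error is $A=\sum_iA^i$, where $A^i=c_i\mathcal E(w_i)$.

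For a set $S$ of rows, put $A^S=\sum_{i\in S}A^i$. Lemma 2.3(b) and (1.2) give $\|A^S\|_{\rm m}\prec1$ for each fixed $S$. Lemma 2.4 gives $\|\sum_{i,s}(A^i_s)^2\|\prec d^{-1/2}$. For a uniformly random set $S$,
$$
\sum_sA_s\otimes A_s=\sum_{i,s}A_s^i\otimes A_s^i+4\,\mathbb E_S\sum_{i\in S}R_i,\qquad R_i=\sum_sA_s^i\otimes A_s^{S^c}.
$$
By (1.4), the first sum is $O(d^{-1/2})$, and $\|\sum_{i\in S}R_i^2\|\prec d^{-1/2}$. Since $\mathcal E$ is odd in $w$, multiplying the $R_i$ by independent signs does not change their joint law. So (M) gives $\sum_{i\in S}R_i=O(d^{-1/4})$. Averaging over $S$ yields $\|A\|_\otimes^2\prec d^{-1/4}$. ∎

**Remark 2.6 (Fixed features do not suffice).** Let $V\subset L^2(\gamma)$ have dimension $d^r$ and be independent of $W_{L+1}$. Given the body, the covariance kernel of $f$ is the kernel of $\sigma(w\cdot x_L)$. It dominates its part $K_{\ge n}$ of Hermite degree at least $n$. As in (2.7),
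$$
\mathbb E_{W_{L+1}}\mathrm{dist}(f,V)^2\ge\mathrm{tr}\,K_{\ge n}-d^{r/2}\|K_{\ge n}\|_{L^2(\gamma\otimes\gamma)} .
$$
With overwhelming probability the trace is bounded below in terms of $n$ and $\alpha$, and the last norm is at most $d^{-n/4}$. Taking $n>2r$ shows that $d^r$ fixed features leave an error that does not vanish as $d\to\infty$.

## 3. Reading Hidden Neurons from a Scalar Label

Some coefficients $c_l$ are very small, so Theorem 2.5(b) does not reveal every neuron. It also gives only one number about each $u_l$. We use it to find the head, and we then use the head to construct $\mathcal T^0$. From now on,
$$
\delta=d^{-1/8},\qquad g_l=\tilde w_l/|\tilde w_l| .
$$

### 3.1. An Overcomplete Decomposition

**Lemma 3.1.** *Let $g_l\in\mathbb R^d$ and $b_l\in\mathbb R^n$ be unit vectors, where $l\le N\prec d$ and $n\le d^2$. Assume that $[g_l]$ and $[b_l]$ are $O(1)$, and that $g_l\cdot g_j$ and $b_l\cdot b_j$ are $\prec d^{-1/2}$ for $l\ne j$. We are given symmetric matrices*
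$$
T_s=\sum_l\lambda_lb_{l,s}\,g_lg_l^\top+A_s,\qquad\Big\|\sum_sT_s^2\Big\|\prec1,\qquad\|A\|_\otimes\prec\delta .
$$
*Let $0<\lambda_-\le\lambda_+$ be known constants. Suppose each $\lambda_l$ lies either in $[\lambda_-,\lambda_+]$, in which case we call $l$ heavy, or in $[0,\lambda_-/2]$.*

*Then a polynomial-time algorithm returns, with overwhelming probability, one vector $g_l'=\pm g_l+O(\delta)$ for each heavy $l$, and no others. Moreover $\|[g_l']\|\prec1$.*

*Proof.* Put $G_l=g_lg_l^\top$ and $K=\sum_sT_s\otimes T_s$. By (1.3),
$$
K=\sum_{l,j}\lambda_l\lambda_j(b_l\cdot b_j)\,G_l\otimes G_j+O(\delta)=\sum_l\lambda_l^2\,G_l\otimes G_l+O(\delta).
$$
The second equality holds because the terms with $l\ne j$ lie between $\pm O(d^{-1/2})(\sum_lG_l)^{\otimes2}$ in the semidefinite order. Consequently,
$$
(K\otimes I)(I\otimes K)=\sum_{l,j}\lambda_l^2\lambda_j^2(g_l\cdot g_j)\,(g_l\otimes g_l\otimes g_j)(g_l\otimes g_j\otimes g_j)^\top+O(\delta).
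$$
The two families indexed by $(l,j)$ form matrices of norm $\prec1$, by (1.2). So the terms with $l\ne j$ contribute $O(d^{-1/2})$. Writing $E_l=g_l^{\otimes3}$, the symmetric part of this operator is $\sum_l\lambda_l^4E_lE_l^\top+O(\delta)$.

The Gram matrix of the $E_l$ is $I+O(Nd^{-3/2})$. Hence $[E_l]$ is within $O(d^{-1/2})$ of a matrix with orthonormal columns. By the Davis–Kahan theorem, the spectral projection onto eigenvalues above $\lambda_-^4/2$ is $\Pi=\sum_{l\text{ heavy}}E_lE_l^\top+O(\delta)$.

Draw $\zeta\sim N(0,I_n)$ and put $Q=\sum_s\zeta_sT_s$. Then $\|Q\|\prec1$ by (M), and
$$
\Pi(Q\otimes I\otimes I)\Pi=\sum_{l,j\text{ heavy}}(g_l^\top Qg_j)(g_l\cdot g_j)^2E_lE_j^\top+O(\delta).
$$
The off-diagonal coefficients have absolute row sums $\prec\sqrt N/d$, by Cauchy–Schwarz. For the diagonal ones,
$$
(g_l^\top T_sg_l)_s=\lambda_lb_l+\sum_{j\ne l}\lambda_j(g_j\cdot g_l)^2b_j+(g_l^\top A_sg_l)_s=\lambda_lb_l+O(\delta),
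$$
since the last vector has norm at most $\|A\|_\otimes$. Therefore
$$
\Pi(Q\otimes I\otimes I)\Pi=\sum_{l\text{ heavy}}\lambda_l(\zeta\cdot b_l)E_lE_l^\top+O(\delta).
$$

Accept the trial if the top eigenvalue exceeds the next by at least $1$. In an accepted trial, the top eigenvector is $\pm E_l+O(\delta)$ for some heavy $l$. The leading left singular vector of its $d\times d^2$ reshaping is then $\pm g_l+O(\delta)$.

Fix a heavy $l$ and put $R=4(\lambda_+/\lambda_-)\sqrt{\log d}$. The event $\zeta\cdot b_l\in[R,R+1]$ has probability at least $d^{-C}$. Given this event, all other $\zeta\cdot b_j$ are at most $3\sqrt{\log d}$ with probability at least $1/2$, by incoherence. The trial is then accepted and returns $l$. Thus $d^{C+1}$ trials find every heavy $l$. Duplicates are recognized by their inner products.

Finally, find a matrix of norm at most $\Lambda^C$ whose columns are within $\Lambda^C\delta$ of these estimates. This is a convex program, and $[\pm g_l]$ is feasible with room to spare. Return its columns. ∎

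We first apply the lemma to $\mathsf H_3F$, with $b_l=\pm g_l$ and $\lambda_l=|c_l\kappa_k||\tilde w_l|^3$. Lemma 2.2 and Theorem 2.5(b) supply the norm and incoherence hypotheses.

In the head, $\lambda_l=|\kappa_{L+1}|s_L^3+o(1)$. Given the body, each remaining $c_l$ is Gaussian with variance at most $Ch^2$. With probability $1-d^{-2}$, all body amplitudes are therefore at most $Ch\sqrt{\log d}$. This is $o(1)$ because $L\ge\log^2d$. So the heavy neurons are exactly the head.

After multiplying by $s_L$, we obtain vectors indexed by the head with
$$
\hat w_i=\pm\tilde w_i+O(\delta),\qquad\|[\hat w_i]\|\prec1 .\tag{3.1}
$$

### 3.2. Second Derivatives as Additional Labels

Define $\Psi:\mathbb R^d\to\mathbb R^m$ by $\Psi_i=\partial_{\hat w_i}^2F$. We cannot evaluate $\Psi$, but we can estimate its moments, since
$$
\mathsf H_n\Psi_i=\mathsf H_{n+2}F[\hat w_i,\hat w_i].\tag{3.2}
$$
Let $P=I-\mathbf 1\mathbf 1^\top/m$.

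**Theorem 3.2 (Isolating the head neurons).** *Simultaneously for all vectors satisfying (3.1),*
$$
\mathcal N\big(P\,[\Psi-s_L^4\,\sigma''(z_{L+1})]\big)\prec\delta .
$$

*Proof.* Write $X=x_L$, $J=J_L$, $M=M_L$, $z=z_{L+1}$, and let $w_i$ be the rows of the head. Put $t(x)=\mathrm{tr}(JM^\top)/d$. The function $t$ is even, and all the vector functions to which we apply $\mathcal N$ are odd.

*Step 1: reduction to $\hat w_i=\tilde w_i$.* Signs do not affect $\Psi$, so take them to be positive. Replacing $\hat w_i$ by $\tilde w_i$ changes $\partial_v\Psi_i$ by $\nabla^3F[v,\hat w_i-\tilde w_i,\hat w_i+\tilde w_i]$. For unit $v$, the Euclidean norm of these changes is at most
$$
\max_i|\hat w_i-\tilde w_i|\cdot\|[\hat w_i+\tilde w_i]\|\cdot\|\nabla^3F\|_{\rm m}\prec\delta ,
$$
by Lemma 2.3(b). So we may assume $\hat w_i=\tilde w_i=M^\top w_i$.

*Step 2: removing the other neurons.* Put $\Gamma_j=\nabla^3\sigma(w_j\cdot X)$, $\Sigma=M^\top M/d$ and $Q_i=\tilde w_i\tilde w_i^\top-\Sigma$. Then
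$$
\nabla\Psi_i=\sum_j\Gamma_j[\Sigma]-\Gamma_i[\Sigma]+\sum_{j\ne i}\Gamma_j[Q_i]+\Gamma_i[\tilde w_i,\tilde w_i].\tag{3.3}
$$
Regard each term as row $i$ of a matrix. The first term does not depend on $i$, so $P$ removes it. The second matrix has norm at most $|\Sigma|\sup_{|a|=1}\|\sum_ia_i\Gamma_i\|_{\rm m}\prec d^{-1/2}$, by Lemma 2.3(b).

The third matrix is four times the average, over a uniformly random set $S$, of the matrix with rows $\mathbb 1_{i\in S}\,\Gamma^{S^c}[Q_i]$. Here $\Gamma^{S^c}=\sum_{j\notin S}\Gamma_j$ has mode norm $\prec1$, by Lemma 2.3(b). Given $x$, the body and the $w_j$ with $j\notin S$, these rows are independent quadratic polynomials in the $w_i$. Their second moment in any unit direction is $\prec d^{-2}$.

We record the resulting bound for reuse:

> (∗) Suppose that at most $m$ independent rows in $\mathbb R^d$ are Gaussian polynomials of bounded degree, with second moment $\prec d^{-2}$ in every unit direction. Then each row has norm $\prec d^{-1/2}$ by (H), and the matrix has norm $\prec d^{-1/2}$ by (M).

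So the third matrix is $O(d^{-1/2})$.

*Step 3: the neuron's own term.* Put $\vartheta_i=\partial_{\tilde w_i}z_i=w_i^\top JM^\top w_i$. The last term in (3.3) equals
$$
\big(\sigma'''(z_i)\vartheta_i^2+\sigma''(z_i)\,\partial_{\tilde w_i}\vartheta_i\big)\nabla z_i+2\sigma''(z_i)\vartheta_i\nabla\vartheta_i+\sigma'(z_i)\nabla\partial_{\tilde w_i}\vartheta_i .\tag{3.4}
$$
The mean of $\vartheta_i$ over $w_i$ is $t$, and $\vartheta_i-t\prec d^{-1/2}$ by (H). Lemma 2.3(a) gives $|\nabla t|\prec d^{-1/2}$. It also gives $\mathrm{Var}_{w_i}(\partial_v\vartheta_i)\le2|\partial_vJ\,M^\top|^2/d^2\prec d^{-2}$. So (∗) applies to the rows $\nabla\vartheta_i-\nabla t$. In particular $\partial_{\tilde w_i}\vartheta_i\prec d^{-1/2}$.

Next, $\partial_v\partial_{\tilde w_i}\vartheta_i$ is the cubic form in $w_i$ with coefficients $T_{abc}=\nabla^3X_a[M^\top e_b,M^\top e_c,v]$. By Lemma 2.3(a), $|T|\prec\sqrt d$. Its partial traces, tested against a unit vector $u$, are
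$$
\langle\nabla^3(u\cdot X)[v],M^\top M\rangle\qquad\text{and}\qquad\langle\partial_v\partial_{M^\top u}J,M\rangle .
$$
Both are $\prec\sqrt d$ by the same lemma. By (H), (∗) applies to the rows $\nabla\partial_{\tilde w_i}\vartheta_i$.

Finally, $[\nabla z_i]=O(1)$, and the rank-one matrix with rows $\sigma''(z_i)(\vartheta_i-t)\nabla t$ is $O(d^{-1/2})$. Thus, up to a matrix of norm $\prec d^{-1/2}$, the rows (3.4) equal
$$
t^2\sigma'''(z_i)\nabla z_i+2t\,\sigma''(z_i)\nabla t=\nabla\big(t^2\sigma''(z_i)\big).
$$
Together with Step 2, this gives $\mathcal N(P[\Psi-t^2\sigma''(z)])\prec d^{-1/2}$.

*Step 4: replacing $t$ by a constant.* Put $N_k=J_kM_k^\top$ and $t_k=\mathrm{tr}(N_k)/d$. Then
$$
N_k=(I+hU_kD_kW_k)\,N_{k-1}\,(I+\beta_kW_k^\top U_k^\top).
$$
Applying (H) in the entries of $U_k$ gives
$$
d\,t_k=d\,t_{k-1}+h\beta_k\sum_i\sigma'(z_{k,i})\,w_{k,i}^\top N_{k-1}w_{k,i}+O(1).
$$
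The variables $\sigma'(z_{k,i})(w_{k,i}^\top N_{k-1}w_{k,i}-t_{k-1})$ are conditionally independent and $\prec d^{-1/2}$. Two integrations by parts show that their means are $d^{-2}\,x_{k-1}^\top N_{k-1}x_{k-1}\,\mathbb E_w\sigma'''(w\cdot x_{k-1})\prec1/d$. Therefore $t_k=t_{k-1}(1+h\beta_k\pi_k)+O(1/d)$, and
$$
t=t^\circ+O(1/d),\qquad t^\circ=\prod_{k\le L}(1+h\beta_k\pi_k).
$$
The first bound in (1.5) gives $\mathcal N((t^2-(t^\circ)^2)\sigma''(z))\prec d^{-1/2}$.

Concentration in $W_k$ and Lemma 2.2(b) give $\pi_k-\mu_k\prec d^{-1/2}$, hence $t^\circ-s_L^2\prec d^{-1/2}$. For unit $v$ and $a$, Lemma 2.3(c) gives $\|\partial_vt^\circ\|_4\prec1/d$, and (P) gives $\|a\cdot\sigma''(z)\|_4\prec1$. Also $|\sigma''(z)|\le C\sqrt d$ and $|\partial_v\sigma''(z)|\prec1$. The second bound in (1.5) now gives $\mathcal N(((t^\circ)^2-s_L^4)\sigma''(z))\prec d^{-1/2}$. ∎

**Corollary 3.3.** *From $d^C$ examples we can compute in polynomial time, with probability $1-Cd^{-2}$, a matrix $W^\sharp=\tilde W_{L+1}+O(\delta)$ and a tensor $\mathcal T=\mathcal T^0+O(\delta)$. The tensor is symmetric in its last three modes.*

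*Proof.* By Chebyshev's inequality, the sample means of $\sqrt m\,yH_n(x)$ estimate $\mathsf H_nF$, for $n=1,3,5$, to Euclidean error $1/d$. This error is absorbed in Lemma 3.1 and, by (1.2), in (3.2).

Write $\tilde W=\tilde W_{L+1}$, $\kappa=\kappa_{L+1}$ and $\kappa'=\langle\sigma^{(5)}\rangle_{L+1}$. Combining Theorem 3.2, Lemma 2.4 for $\psi=\sigma''$, and Theorem 2.5(a) gives
$$
s_L^{-4}P\,\mathsf H_1\Psi=\kappa P\tilde W+O(\delta),\qquad s_L^{-4}P\,\mathsf H_3\Psi=h\kappa P\tilde W\mathcal T^0+\kappa'P\sum_ie_i\otimes\tilde w_i^{\otimes3}+O(\delta).
$$
Lemma 2.4 for $\psi=\sigma$ and Theorem 2.5(a) give $\mathsf H_1F=\mu_{L+1}\tilde W^\top\mathbf 1+O(d^{1/4})$. This supplies the direction removed by $P$:
$$
W^\sharp:=\frac{P\,\mathsf H_1\Psi}{s_L^4\kappa}+\frac{\mathbf 1\,(\mathsf H_1F)^\top}{m\,\mu_{L+1}}=\tilde W+O(\delta).\tag{3.5}
$$

Up to an isometry, $PW_{L+1}$ is a $(2d-1)\times d$ Gaussian matrix. Its least singular value is at least $1/3$ with overwhelming probability. So $(PW^\sharp)^+=O(1)$ and $(PW^\sharp)^+P\tilde W=I+O(\delta)$. With $w_i^\sharp$ the rows of $W^\sharp$, set
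$$
\mathcal T=\frac1{h\kappa}(PW^\sharp)^+P\Big(s_L^{-4}\,\mathsf H_3\Psi-\kappa'\sum_ie_i\otimes(w_i^\sharp)^{\otimes3}\Big).\tag{3.6}
$$
By (1.2), replacing $w_i^\sharp$ by $\tilde w_i$ changes the sum by $O(\delta)$, and $\|\mathcal T^0\|_{\rm m}\prec1$. The claim follows. ∎

## 4. Sorting the Neurons into Layers

The tensor $\mathcal T^0$ lists the body neurons without their order. The following statistic restores the order.

**Lemma 4.1 (Depth statistic).** *If $l$ lies in layer $k\le L$, then*
$$
g_l^\top(\tilde W_{L+1}^\top\tilde W_{L+1})^{-1}g_l=\Theta_k+O(d^{-1/2}),\qquad\Theta_k=\prod_{j<k}\frac1{1+\beta_j^2}\prod_{j=k}^L\frac1{1-\beta_j^2}.
$$
*Moreover $\Theta_k-\Theta_{k+1}\ge c/L$.*

*Proof.* The gap follows from $\Theta_{k+1}/\Theta_k=(1-\beta_k^2)/(1+\beta_k^2)$.

The statistic equals $\omega^\top(W_{L+1}^\top W_{L+1})^{-1}\omega$, where
$$
\omega=M_L^{-\top}g_l=B_L^{-\top}\cdots B_k^{-\top}w_l/|\tilde w_l| .
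$$
Given the body, it has the law of $|\omega|^2d/\chi^2_{d+1}$, by the standard inverse Wishart identity. By Lemma 2.2(c), it remains to prove the following for $B=I+\beta UW$. If $v$ is a fixed unit vector or a row $W^\top e_i$ of $W$, then
$$
|B^{-\top}v|^2=(1-\beta^2)^{-1}+O(d^{-1/2}).\tag{4.1}
$$

Expand $B^{-\top}v=\sum_n(-\beta)^nv_n$, with $v_n=(W^\top U^\top)^nv$. Since $\beta=o(1)$, the terms with $n>\log d$ contribute $O(1/d)$.

Generate the remaining $v_n$ in order, revealing $U^\top$ and $W^\top$ only on the vectors they act on. After Gram–Schmidt orthogonalization, each matrix acts on an adaptively chosen orthonormal family. The images are independent $N(0,I/d)$ vectors, and there are at most $C\log d$ of them. Together with any fixed unit vector, they have Gram matrix $I+O(d^{-1/2})$.

Both matrices therefore preserve inner products on the explored subspaces, up to $O(d^{-1/2})$. Hence $v_n\cdot v_{n+r}=v_0\cdot v_r+O(d^{-1/2})$.

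Let $r\ge1$. If $v$ is fixed, then $v_0\cdot v_r\prec d^{-1/2}$, because $v_r$ lies in the span of the images. If $v=W^\top e_i$, then $v_0\cdot v_r=e_i\cdot U^\top v_{r-1}+O(d^{-1/2})\prec d^{-1/2}$ for the same reason. So the $v_n$ are orthonormal up to $O(d^{-1/2})$, which proves (4.1). ∎

*Proof of Theorem 2.1, part 1.* Write $\mathcal T^0=\sum_la_l\otimes g_l^{\otimes3}$, where $a_l=\kappa_k|\tilde w_l|^3\tilde u_l$. By Lemma 2.2, all $|a_l|$ lie between two positive constants, and $[a_l]=O(1)$.

*Decomposition.* Apply Lemma 3.1 to the slices of $\mathcal T$, with $\lambda_l=|a_l|$ and $b_l=a_l\otimes g_l/|a_l|$. The $b_l$ inherit incoherence and the norm bound from the $g_l$, and every neuron is heavy. Changing the signs of $g_l$ and $a_l$ together is a symmetry. So we may assume that the output satisfies $g_l'=g_l+O(\delta)$, with $[g'_l]=O(1)$.

*Accuracy in operator norm.* Put
$$
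\hat a_l=\mathcal T[\,\cdot\,,g_l',g_l',g_l'],\qquad\hat g_l=\mathcal T[\hat a_l,g_l',g_l',\,\cdot\,]/|\hat a_l|^2 .\tag{4.2}
$$
By (1.2), $[\hat a_l]=[a_l]\,\Xi+O(\delta)$, where $\Xi_{jl}=(g_j\cdot g_l')^3$. The diagonal entries of $\Xi$ are $1+O(\delta)$. For $j\ne l$ we have $g_j\cdot g'_l\prec\delta$, and the squares $(g_j\cdot g'_l)^2$ have row and column sums $\prec1$. Schur's test gives $\Xi=I+O(\delta)$. Hence $[\hat a_l]=[a_l]+O(\delta)$.

Likewise $[\hat g_l]=[g_l]\,\Xi'+O(\delta)$, where $\Xi'_{jl}=(a_j\cdot\hat a_l)(g_j\cdot g_l')^2/|\hat a_l|^2$. Off the diagonal, bound one factor $g_j\cdot g_l'$ by $O(\delta)$ and apply Cauchy–Schwarz to the other two factors. Schur's test gives $\Xi'=I+O(\delta)$. Hence $[\hat g_l]=[g_l]+O(\delta)$.

*Sorting.* By Lemma 4.1, the score $\hat g_l^\top(W^{\sharp\top}W^\sharp)^{-1}\hat g_l$ equals $\Theta_k+O(\delta)$. This error is much smaller than the gap $c/L$. Sorting by decreasing score and cutting into groups of $d$ therefore assigns every neuron to its correct layer. The rows $s_{k-1}\hat g_l$ and the columns $\hat a_l/(\kappa_ks_{k-1}^3)$ estimate $\tilde W_k$ and $\tilde U_k$ within $O(\delta)$.

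*Recovering the original weights.* From $M_k=M_{k-1}+\beta_kU_k\tilde W_k$ we get
$$
M_k^{-1}=(I-\beta_k\tilde U_k\tilde W_k)\,M_{k-1}^{-1}.\tag{4.3}
$$
The consecutive subproducts of these factors are the bounded matrices $M_k^{-1}M_j$. By (G), running (4.3) on the estimates gives every $M_k^{-1}$, and hence every $M_k$, within $O(\delta)$. Then (2.1) gives all $W_k$ and $U_k$ within $\Lambda^Cd^{-1/8}$.

This is at most $d^{-1/9}$ when the exponent $c$ in the theorem is small enough. The total failure probability is at most $Cd^{-2}$. ∎

## 5. From Approximate Weights to Arbitrary Accuracy

The error $d^{-1/9}$ includes the bias of the two-layer approximation, so more examples alone need not reduce it. Instead we expand the network in its parameters around the estimate. Each order of the expansion multiplies the number of features by $\mathrm{poly}(d)$ and divides the error by a power of $d$.

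### 5.1. Stability under Complex Perturbations

Let $\theta$ denote the true weights. For a collection of weight matrices, $\|\cdot\|$ is the largest of their operator norms. Put $\rho=d^{-1/18}$.

**Theorem 5.1.** *With overwhelming probability over $\theta$, the following holds for every perturbation $V$ with $\|V\|\le\rho$. For all $x$ outside a set of Gaussian measure at most $\exp(-\Lambda^{3/2})$, the map $\theta'\mapsto f(\theta',x)$ is holomorphic and bounded by $d$ on the $1/d$-neighborhood of the complex disc $\{\theta+sV:|s|\le1\}$.*

*Proof.* Let $\mathcal G$ be the set of inputs at which, for all indices,

- $\|J_{k,j}\|\le\Lambda^C$ and $|x_k|\le\Lambda^C\sqrt d$;
- every entry of $W_kJ_{k-1,j}U_j$, $j<k$, is at most $\Lambda^Cd^{-1/2}$ in absolute value.

The matrix $W_k$ is independent of $J_{k-1,j}U_j$. So Lemma 2.2 and Markov's inequality give $\gamma(\mathcal G^c)\le\exp(-\Lambda^3)$ with overwhelming probability. Fix such a $\theta$, with $\|\theta\|\le3$.

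Extend $\sigma$ to $\mathbb C$ by clipping the imaginary part to $[-1,1]$ before applying $\tanh$. The extension is odd, bounded and Lipschitz. For complex $\theta'$ with $\|\theta'-\theta\|\le2\rho$, put
$$
\Delta_l=z_l(\theta',x)-z_l(\theta,x),\qquad\Phi(\theta',x)=\max_l|\Delta_l| .
$$
Each $\Delta_l$ is odd and $e^{C\Lambda}$-Lipschitz in $x$. Put $\tau=d^{-1/36}$.

**Lemma 5.2.** *If $x\in\mathcal G$ and $\Phi(\theta',x)<\tau$, then $|\nabla_x\Delta_l|\prec\rho$ for all $l$. Moreover, the derivative of $\Delta_l$ in any parameter direction of unit norm is $\prec\sqrt d$.*

*Proof.* Primes denote quantities at $\theta'$. All preactivations have imaginary part below $\tau$, so the clipping is inactive. Since $D'_k=D_k+O(\tau)$, (G) gives $J'_{k,j}=O(1)$. Together with $|x'_k|\prec\sqrt d$, this proves the second claim.

Let $\bar D_k$ be the diagonal matrix of averages of $\sigma'$ over the segments from $z_k$ to $z'_k$. Then $\bar D_k=D_k+O(\tau)$, and
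$$
x_k'-x_k=(I+hU_k'\bar D_kW_k')(x'_{k-1}-x_{k-1})+O(\rho\sqrt d).
$$
By (G), $|x'_k-x_k|\prec\rho\sqrt d$. Hence $|D_k'-D_k|\le C|z_k'-z_k|\prec\rho\sqrt d$.

Telescoping the Jacobians gives
$$
W_k'J'_{k-1}-W_kJ_{k-1}=h\sum_{j<k}(W_kJ_{k-1,j}U_j)(D_j'-D_j)\,W_jJ'_{j-1}+O(\rho).
$$
By the entrywise bound in $\mathcal G$, each row of $(W_kJ_{k-1,j}U_j)(D_j'-D_j)$ has norm $\prec d^{-1/2}\cdot\rho\sqrt d=\rho$. The rows of the left side are the gradients $\nabla_x\Delta_l$. ∎

We return to the theorem. Let $\chi$ equal $1$ on $[0,\tau/2]$, vanish on $[\tau,\infty)$, and be linear in between. For fixed $\theta'$, the function $Y_l=\Delta_l\,\chi(\Phi)$ is odd and Lipschitz in $x$. Almost everywhere, its gradient is at most $3\max_j|\nabla_x\Delta_j|$ where $\Phi<\tau$, and zero elsewhere.

Apply (P) to its real and imaginary parts, with $p=2\Lambda^{3/2}$. By Lemma 5.2,
$$
\|Y_l\|_p\le C\sqrt p\,\big(\Lambda^C\rho+e^{C\Lambda}e^{-\Lambda^3/p}\big)\le\frac\tau{4e}.
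$$
If $\tau/4<\Phi\le\tau/2$, then some $|Y_l|$ exceeds $\tau/4$. Markov's inequality gives
$$
\gamma\{\tau/4<\Phi(\theta',\cdot)\le\tau/2\}\le(L+2)d\,e^{-p}.\tag{5.1}
$$

Take a $1/d$-net of the unit disc with at most $Cd^2$ points. Discard $\mathcal G^c$, and discard the set in (5.1) for $\theta'=\theta+sV$ at every net point $s$. The discarded measure is at most $\exp(-\Lambda^{3/2})$.

For a remaining $x$, the continuous function $s\mapsto\Phi(\theta+sV,x)$ vanishes at $0$. Suppose it took the value $3\tau/8$. By the second claim of Lemma 5.2, its value at the nearest net point would lie in $(\tau/4,\tau/2]$, which was excluded. So it stays below $3\tau/8$ on the whole disc.

The same claim gives $\Phi<\tau/2$ on the $1/d$-neighborhood of the disc. There the clipping is inactive, so $f$ is holomorphic and $|f|\le C\sqrt m\le d$. ∎

### 5.2. Regression on Taylor Features

*Proof of Theorem 2.1, part 2.* Let $\hat\theta$ be the estimate from part 1, relabeled so that $\|\hat\theta-\theta\|\le d^{-1/9}=\rho^2$. Put $n=\lceil19\log(4d/\varepsilon)/\log d\rceil$. For multi-indices $\nu$ over the weights, define
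$$
f_\nu(x)=\frac{1}{\nu!}\,\partial_\theta^\nu f(\hat\theta,x),\qquad|\nu|\le n .
$$
There are fewer than $d^3$ weights, so the number of features is $D\le d^{3n}\le(d/\varepsilon)^C$. All features can be evaluated in time $(d/\varepsilon)^C$ by propagating truncated power series through the network.

Apply Theorem 5.1 with $V=(\hat\theta-\theta)/\rho$, and let $x$ lie outside the exceptional set. The function $s\mapsto f(\theta+sV,x)$ is holomorphic and bounded by $d$ on the disc of radius $1/2$ around $s=\rho$. Evaluating its Taylor series at $s=0$ and using Cauchy's estimates,
$$
\Big|f(x)-\sum_{|\nu|\le n}(\theta-\hat\theta)^\nu f_\nu(x)\Big|\le d\sum_{j>n}(2\rho)^j\le d^{\,1-n/19}\le\frac\varepsilon4 .\tag{5.2}
$$
The polydisc of entrywise radius $d^{-3}$ around $\hat\theta$ lies in the neighborhood of Theorem 5.1. Hence $|f_\nu(x)|\le d^{3n+1}$ for these inputs.

Clip every feature to $[-d^{3n+1},d^{3n+1}]$. Let $\mathcal F$ be the set of linear combinations of the clipped features with coefficients in $[-1,1]$. Its members and $f$ are bounded by $(d/\varepsilon)^C$. The exceptional set therefore contributes at most $(d/\varepsilon)^C\exp(-\Lambda^{3/2})\le\varepsilon^2/16$ to the squared error. By (5.2), some member of $\mathcal F$ has squared error at most $\varepsilon^2/8$.

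Up to an additive constant, the squared error is a convex quadratic in the coefficients. It is determined by the means of $f_\nu f_{\nu'}$ and $yf_\nu$, with the features clipped. By Chebyshev's inequality, $(d/\varepsilon)^C$ fresh examples estimate all these means within $\varepsilon^2/(16D^2)$, with probability $1-d^{-2}$. The empirical quadratic is then within $3\varepsilon^2/16$ of the true one on the whole cube.

Let $\hat f$ minimize it over the cube to accuracy $\varepsilon^2/8$. Then
$$
\|\hat f-f\|_2^2\le\frac{\varepsilon^2}8+\frac{3\varepsilon^2}8+\frac{\varepsilon^2}8<\varepsilon^2 .
$$
The total failure probability is at most $Cd^{-2}\le1/d$. ∎

The full procedure is as follows.

> **Algorithm 1. Learning a random deep ResNet**
>
> 1. Estimate $\mathsf H_1F$, $\mathsf H_3F$ and $\mathsf H_5F$.
> 2. Find the head directions by applying Lemma 3.1 to $\mathsf H_3F$.
> 3. Form $W^\sharp$ and $\mathcal T$ by (3.2), (3.5) and (3.6).
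> 4. Find the body neurons by applying Lemma 3.1 to $\mathcal T$, and refine them by (4.2).
> 5. Sort them by the statistic of Lemma 4.1, and recover $\hat\theta$ from (4.3) and (2.1).
> 6. Return the constrained least-squares fit on the clipped Taylor features at $\hat\theta$.

## 6. Discussion and Conclusion

### 6.1. Conclusion

Random tanh ResNets with a pooled head and depth between $\log^2d$ and $d^c$ can be learned in fully polynomial time from Gaussian examples with one label each. Three Hermite moments determine all weights to inverse polynomial accuracy, including the layer of every neuron. One regression then reaches any error down to $\exp(-d^c)$. The skip connections are essential to the proof, because they keep $M_{k,j}$ and its inverse bounded at all these depths.

### 6.2. Discussion and Future Work

The exponents are not optimized, and the algorithm is not intended to be practical. The predictor with error $\varepsilon$ is a linear combination of Taylor features and is not itself a ResNet. We have not shown that the weights can be estimated to arbitrary accuracy.

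Several assumptions on the model are used in the proof. Output weights of equal magnitude, together with $L\ge\log^2d$, separate the head from the body in Section 3.1. With Gaussian output weights or a linear readout, some neurons of the last layer have very small coefficients and would need a further recovery step. Odd activations and zero biases make the hidden states centered, and Section 5 uses analyticity. ReLU networks are therefore not covered.

Finally, Lemma 3.1 needs the total number of neurons to be at most $d^{1+c}$. It remains open whether higher Hermite moments give a polynomial-time algorithm at every polynomial depth.

## References

[1] N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. ALT, 2021.

[2] Z. Allen-Zhu, Y. Li. Backward feature correction: how deep learning performs deep (hierarchical) learning. COLT, 2023.

[3] Y. Bai, J. D. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. ICLR, 2020.

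[4] S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS, 2022.

[5] S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS, 2021.

[6] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455.

[7] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NeurIPS, 2016.

[8] A. Daniely, E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. arXiv:2105.09673.

[9] A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. NeurIPS, 2023.

[10] A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508.

[11] A. Das, S. Gollapudi, R. Kumar, R. Panigrahy. On the learnability of deep random networks. arXiv:1904.03866.

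[12] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[13] Extracting parameters from deep transformers. arXiv:2612.10685.

[14] C. Fiedler, M. Fornasier, T. Klock, M. Rauchensteiner. Stable recovery of entangled weights: towards robust identification of deep neural networks from minimal samples. arXiv:2101.07150.

[15] R. Ge, T. Ma. Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. APPROX/RANDOM, 2015.

[16] S. Hopkins, T. Schramm, J. Shi. A robust spectral algorithm for overcomplete tensor decomposition. COLT, 2019.

[17] S. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. STOC, 2016.

[18] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473.

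[19] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[20] Y. Lu, C. Ma, Y. Lu, J. Lu, L. Ying. A mean-field analysis of deep ResNet and beyond: towards provable optimization via overparameterization from depth. arXiv:2003.05508.

[21] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.

[22] P. Marion, A. Fermanian, G. Biau, J.-P. Vert. Scaling ResNets in the large-depth regime. arXiv:2206.06929.

[23] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, Springer, 1986.

[24] G. Pisier. *Introduction to Operator Space Theory*. Cambridge University Press, 2003.

[25] Y. Ren, Y. Dandi, F. Krzakala, J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.

[26] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.

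[27] A. Veit, M. Wilber, S. Belongie. Residual networks behave like ensembles of relatively shallow networks. NeurIPS, 2016.

[28] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

[29] K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML, 2017.
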